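# Half-MAX: Near-Optimal PAC Reinforcement Learning Against an Arbitrary Opponent

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Rao and Whiteson showed that, in any Markov decision process (MDP), their V-MAX algorithm is $\epsilon$-optimal on all but $\tilde O(|S|^2|A|R_{\max}^3/(\epsilon^3(1-\gamma)^6))$ timesteps. This paper weakens the hypothesis of that theorem and strengthens its conclusion. We let an arbitrary adaptive opponent influence every reward and transition, as in the stochastic games for which R-MAX was designed. A new algorithm, *Half-MAX*, is within $\epsilon$ of the value of the game, or above it, on all but $\tilde O(NR_{\max}^2/(\epsilon^2(1-\gamma)^3))$ timesteps, where $N$ counts the combinations of a state and the two players' actions. The bound holds at every accuracy, has no additive term, and needs neither resets nor mixing assumptions. Half-MAX plans with a randomly chosen half of its data, and a hypercontractive inequality shows that this limits the overfitting an opponent can cause. Lower bounds show that the result is optimal up to logarithmic factors whenever either player has a bounded number of actions, and that a nearly linear dependence on the opponent's actions is unavoidable.

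**Keywords:** Reinforcement learning, Sample complexity, Stochastic games

## 1. INTRODUCTION

A reinforcement-learning agent must act in an environment while it is still learning how that environment works. The *sample complexity of exploration* [6] measures the cost of doing so. It counts the timesteps, along one unending trajectory, at which the agent's expected return is more than $\epsilon$ below what an informed agent could guarantee.

R-MAX [4] has a polynomial learning guarantee even when an opponent shares control of the environment. Later work on sample complexity concentrated on MDPs, where there is no opponent. V-MAX [11] lets optimism fade with experience while retaining the bound of R-MAX, and other algorithms have smaller bounds [7, 13, 21]. To our knowledge, none of the published bounds is optimal at all accuracies, and no sharp bound is known against an opponent even as $\epsilon\to0$.

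The main obstacle is that an agent evaluates its value function on the same samples from which it computed that function. Guarding against every possible value function costs a factor of $|S|$. In MDPs, this cost can be moved to a lower-order term because the agent's values approach the optimal ones where it acts. An opponent can prevent that convergence.

This paper describes *Half-MAX*, which does not rely on convergence. It stores the experience for each state and pair of actions in two halves. Whenever it plans, it tosses fresh coins to decide which halves to use. We prove that the total overfitting, over the whole model and the agent's whole lifetime, is then nearly linear in $N$. The resulting sample complexity is
$$\tilde O\left(\frac{NR_{\max}^2}{\epsilon^2(1-\gamma)^3}\right)$$
against every opponent. In the special case of an MDP, $N=|S||A|$, and this improves the bound of V-MAX by a factor of $|S|R_{\max}/(\epsilon(1-\gamma)^3)$, ignoring logarithms.

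Section 2 gives definitions and earlier results. Section 3 presents Half-MAX and proves the upper bound. Section 4 proves lower bounds on two families of games, and Section 5 discusses what remains open.

## 2. BACKGROUND

A *stochastic game* has a finite state space $S$ and a discount factor $0\le\gamma<1$. In state $s$, the agent chooses $a\in A_s$ and the opponent simultaneously chooses $b\in B_s$, both from finite sets. Let $X$ be the set of triples $x=(s,a,b)$ and let $N=|X|$. Each triple has an unknown distribution $P_x$ over a reward $r\in[0,R_{\max}]$ and a next state $s'$. After moving, the agent observes $b$, $r$ and $s'$. We write $H=1/(1-\gamma)$ and $V_{\max}=HR_{\max}$.

With fixed action sets, $N=|S||A||B|$. An MDP is the case $|B|=1$. In a *turn-based* game only one player has a choice in each state, so $N\le|S|\max(|A|,|B|)$.

For $V:S\to\mathbb R$, let $\mu_x(V)$ and $\sigma_x^2(V)$ be the mean and variance of $r+\gamma V(s')$ under $P_x$. For $Q:X\to\mathbb R$, let
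$$(\operatorname{val}Q)(s)=\max_{\pi}\min_{b}\sum_a\pi(a)Q(s,a,b),$$
where $\pi$ ranges over distributions on $A_s$. This map is monotone and 1-Lipschitz in the maximum norm. The equations $Q^*(x)=\mu_x(V^*)$ and $V^*=\operatorname{val}Q^*$ have a unique solution, and $V^*(s)$ is the largest expected return that can be guaranteed from $s$ [12].

Let $\mathcal F_t$ be the history before the moves of timestep $t$, including $s_t$ and all coins the agent has tossed so far. Let $\mathbb E_t$ denote expectation given $\mathcal F_t$. An *opponent* is any rule mapping this history to a distribution for $b_t$. It may know the game and the agent's current policy. Given $\mathcal F_t$, the two moves are independent.

**Definition 1.** Let $W_t=\mathbb E_t\sum_{u\ge t}\gamma^{u-t}r_u$. Timestep $t$ is an *$\epsilon$-mistake* if $W_t<V^*(s_t)-\epsilon$. The *sample complexity of exploration* is the number of $\epsilon$-mistakes.

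In an MDP, $W_t$ is the quantity $V^{\mathcal A_t}(s_t)$ of [6, 11], so this is the usual definition.

*V-MAX* [11] keeps up to $m$ samples per state-action pair and treats those not yet collected as having return $V_{\max}$. Theorem 1 of [11] bounds its sample complexity in MDPs, with probability $1-\delta$, by
$$O\left(\frac{|S||A|R_{\max}^3}{\epsilon^3(1-\gamma)^6}\Big(|S|+\ln\frac{|S||A|}{\delta}\Big)\ln\frac1\delta\,\ln\frac{R_{\max}}{\epsilon(1-\gamma)}\right).$$
The table compares this with the strongest other bounds we know, taking $R_{\max}=1$ and omitting logarithms.

| Algorithm | Setting | Sample complexity |
|---|---|---|
| V-MAX [11] | MDPs | $N\lvert S\rvert H^6/\epsilon^3$ |
| MoR-MAX [13] | MDPs | $NH^6/\epsilon^2$ |
| UCRL$\gamma$ [7] | MDPs | $N\lvert S\rvert H^3/\epsilon^2$ |
| UCB-MultiStage [21] | MDPs | $NH^{5.5}/\epsilon^2$ |
| UCB-MultiStage-Advantage [21] | MDPs, $\epsilon\le1/\mathrm{poly}(N,H)$ | $NH^3/\epsilon^2$ |
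| **Half-MAX** | **games, any opponent, any $\epsilon$** | $NH^3/\epsilon^2$ |

Lattimore and Hutter [7] also report an unpublished MDP bound of order $NH^4/\epsilon^2$, due to Auer, and prove a lower bound of order $NH^3/\epsilon^2$. For the related criterion of discounted regret, Zamir, Zurek and Chen [17] obtain an optimal leading term with an additive term that can be quadratic in $|S|$.

Sharp results for games give the learner a simulator [18] or control of both players in an episodic task [9]. Arbitrary opponents have been studied for average reward under connectivity assumptions [15] and for episodic regret [14, 16]. A regret bound does not control the number of mistakes, because gains against weak play can cancel losses against strong play.

## 3. METHOD

Suppose that an opponent has a strong move and withholds it. An optimistic agent cannot rule out that the move is weak, so its value function $V$ can stay far above $V^*$ indefinitely. The usual decomposition $V=V^*+(V-V^*)$ then leaves a large, data-dependent remainder. Moreover, the opponent sees the agent's samples. By choosing which moves to reveal, it can try to steer $V$ towards functions on which those samples are misleading.

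Two known techniques each address part of this problem. The *leave-one-out* argument of Agarwal, Kakade and Yang [1], applied to games in [18], observes that $V$ depends on the samples of a triple $x$ only through the number $Q(x)$. It requires sample sizes fixed in advance. The *profile* argument of Zhang, Chen, Lee and Du [19] takes a union bound over the schedules on which sample sizes can double, and shares its cost among all state-action pairs. It uses the independence between the layers of an episodic problem, which a discounted problem lacks.

Half-MAX makes it possible to combine the two. Planning with random halves leaves some data unused, and the errors on unused data are conditionally independent. Subsampling is known to limit overfitting for adaptive statistical queries [3]. The argument here is different and is contained in Lemmas 3 and 4.

### 3.1 The Half-MAX Algorithm

From now on we divide rewards and $\epsilon$ by $V_{\max}$, restoring the units only in the theorems. Thus rewards lie in $[0,1-\gamma]$ and values lie in $[0,1]$.

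Like V-MAX, Half-MAX starts from maximal values, reduces its optimism as samples arrive, and stops collecting them at a threshold. Let $m\ge2$ be a power of two, and put
$$J=1+\log_2m,\qquad \ell=\ln(24N^2J/\delta).$$
The first $2m$ samples of a triple $x$ go alternately into two *streams*, $(x,0)$ and $(x,1)$.

Given $V\in[0,1]^S$, let $\bar y$ and $\hat v=\frac1n\sum_k(y_k-\bar y)^2$ be the empirical mean and variance of $y_k=r_k+\gamma V(s'_k)$ over the first $n$ samples of stream $(x,i)$. We use the backup
$$U_{x,i,n}(V)=\min\Big\{1,\ \bar y+\max\big(\sqrt{\alpha\hat v},\,\alpha\big)\Big\},\qquad\alpha=\frac{8\ell}{n}.\tag{1}$$
This form of bonus, and its monotonicity, are due to Zhang, Ji and Du [20].

A plan is specified by sample sizes $\nu\in\{0,1,2,4,\dots,m\}^X$ and coins $c\in\{0,1\}^X$. Its action values $Q^{\nu,c}$ solve
$$Q(x)=\begin{cases}1&\text{if }\nu(x)=0,\\ U_{x,c(x),\nu(x)}(\operatorname{val}Q)&\text{otherwise.}\end{cases}\tag{2}$$
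The agent follows any stationary policy $\pi$ such that, for all $s$ and $b$,
$$\sum_a\pi(a\mid s)\,Q^{\nu,c}(s,a,b)\ge(\operatorname{val}Q^{\nu,c})(s)-1/m.\tag{3}$$

**Algorithm 1: Half-MAX**

```
Input: S, the action sets, γ, R_max, δ, m
n(x) ← 0 and ν(x) ← 0 for all x;  π ← any policy
for t = 1, 2, 3, ... do
    in state s, play a ~ π(·|s) and observe b, r, s'
    x ← (s, a, b)
    if n(x) < 2m then
        append (r, s') to stream (x, n(x) mod 2)
        n(x) ← n(x) + 1
        if n(x) ∈ {2, 4, 8, ..., 2m} then
            ν(x) ← n(x)/2
            draw a fresh uniform c ∈ {0,1}^X
            π ← a policy satisfying (3)
```

Lemma 1 below shows that the right side of (2) is a $\gamma$-contraction on $[0,1]^X$. Hence $Q^{\nu,c}$ is unique, and $\lceil H\ln2m\rceil$ sweeps of value iteration approximate it within $1/(2m)$. A maximin policy for that approximation satisfies (3). The agent replans at most $NJ$ times, each in polynomial time.

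### 3.2 Sample Complexity of Half-MAX

We first show that all plans are optimistic. We then bound their overfitting, and finally convert that bound into a count of mistakes.

We regard all streams as drawn independently in advance and revealed as their triples are visited. This does not change the law of the process. Let $\nu_t$, $Q_t$ and $V_t=\operatorname{val}Q_t$ describe the plan in force at timestep $t$, and let $x_t=(s_t,a_t,b_t)$. All constants, including those in $O(\cdot)$, are absolute.

**LEMMA 1.** *The map $U=U_{x,i,n}$ is monotone on $[0,1]^S$, and $|U(V)-U(V')|\le\gamma\|V-V'\|_\infty$.*

PROOF. Consider $f(y)=\bar y+\max(\sqrt{\alpha\hat v},\alpha)$ on $[0,1]^n$. Where $\hat v\le\alpha$, it equals $\bar y+\alpha$. Where $\hat v>\alpha$, its partial derivatives are
$$\tfrac1n\big(1+\sqrt{\alpha/\hat v}\,(y_k-\bar y)\big),$$
which are non-negative and sum to one. Since $\hat v$ is convex, any line segment splits into at most three pieces of these two kinds. Thus $f$ is monotone and 1-Lipschitz in the maximum norm. Substituting $y_k=r_k+\gamma V(s_k')$ and truncating at 1 gives the result. □

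**LEMMA 2.** *With probability at least $1-\delta/4$, $Q^{\nu,c}\ge Q^*$ for all $\nu$ and $c$.*

PROOF. The empirical Bernstein inequality [2, Theorem 1] states that $n$ i.i.d. variables in $[0,1]$ with mean $\mu$ satisfy $|\bar y-\mu|\le\sqrt{2\hat v\ell/n}+3\ell/n$ with probability at least $1-3e^{-\ell}$. The right side is at most $\max(\sqrt{\alpha\hat v},\alpha)$.

Apply this with $V=V^*$ to all $2NJ$ choices of $(x,i,n)$. Outside an event of probability $6NJe^{-\ell}\le\delta/4$, every $U_{x,i,n}(V^*)$ is at least $Q^*(x)$. By monotonicity, iterating (2) from $Q^*$ then gives a non-decreasing sequence, whose limit is $Q^{\nu,c}$. □

The next lemma says that an event on the coins is likely to remain about as probable when a small random fraction of them is fixed. For $g\in\{0,1,*\}^X$, let $\mathrm{Cube}(g)$ be the set of $c$ that agree with $g$ wherever $g(x)\ne*$. In a *random restriction*, the coordinates of $g$ are independent. Each is a uniform bit with probability $\rho=1/(2\ell)$ and is $*$ otherwise.

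**LEMMA 3.** *Let $F:\{0,1\}^X\to\{0,1\}$ have mean $p\ge e^{-\ell}$, and let $M(g)$ be its mean on $\mathrm{Cube}(g)$. For a random restriction, $\Pr(M(g)\ge p/2)\ge1/(4e)$.*

PROOF. Clearly $\mathbb EM=p$. Averaging over $\mathrm{Cube}(g)$ keeps exactly the Fourier characters whose coordinates are all fixed, so
$$\mathbb EM^2=\sum_{T\subseteq X}\rho^{|T|}\hat F(T)^2.$$
The Bonami–Beckner hypercontractive inequality [10, Chapter 9] states that this sum is at most $\|F\|_{1+\rho}^2$. Hence
$$\mathbb EM^2\le p^{2/(1+\rho)}\le p^2p^{-2\rho}\le e\,p^2.$$
The Paley–Zygmund inequality gives $\Pr(M\ge p/2)\ge p^2/(4\mathbb EM^2)\ge1/(4e)$. □

We now quantify overfitting. The *misfit* $z_{x,i,n}(V)$ is the least $z\ge0$ for which the statistics in (1) satisfy
$$|\bar y-\mu_x(V)|\le\sqrt{\frac{2\sigma_x^2(V)z}{n}}+\frac zn,\qquad\hat v\le2\sigma_x^2(V)+\frac{2z}{n}.\tag{4}$$
For fixed $V$, apply Bernstein's inequality to $y_k$ and to $(y_k-\mu_x(V))^2$. Both lie in $[0,1]$ and have variance at most $\sigma_x^2(V)$, and the average of the latter is at least $\hat v$. This gives $\Pr(z_{x,i,n}(V)>u)\le3e^{-u}$, and therefore
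$$\mathbb E\,e^{z_{x,i,n}(V)/2}\le4.\tag{5}$$

For $q\in\{0,1/m,\dots,1\}$, let $V^{\nu,c,x,q}$ be the value function obtained from (2) when the equation for $x$ is replaced by $Q(x)=q$. The only data it uses are the streams $(x',c(x'))$ with $x'\ne x$. Define
$$Z_{x,i}(\nu,c)=\max_q\ z_{x,i,\nu(x)}\big(V^{\nu,c,x,q}\big),$$
with $Z_{x,i}(\nu,c)=0$ if $\nu(x)=0$. This quantity does not depend on $c(x)$.

With the streams fixed and $c$ uniform, let $\beta_{x,i}(\nu)$ be the largest $z$ such that $\Pr_c(Z_{x,i}(\nu,c)\ge z)\ge e^{-\ell}$. Then
$$\Pr\nolimits_c\big(Z_{x,i}(\nu,c)>\beta_{x,i}(\nu)\big)<e^{-\ell}.\tag{6}$$

A *schedule* $\omega$ is a sequence of $NJ$ vectors $\nu$, obtained from the zero vector by repeatedly raising one coordinate to its next allowed value. There are at most $N^{NJ}$ schedules. Put $\beta_{x,i}(\omega)=\max_{\nu\in\omega}\beta_{x,i}(\nu)$.

**LEMMA 4.** *With probability at least $1-\delta/4$ over the streams, every schedule $\omega$ satisfies*
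$$\sum_{x,i}\beta_{x,i}(\omega)=O(NJ\ell^2).$$

PROOF. Say that $g\in\{0,1,*\}^X$ *holds out* stream $(x,i)$ if $g(x)=1-i$. Define
$$\Psi_{x,i}(\omega,g)=\ln\sum_{\nu\in\omega}\ \frac1{|\mathrm{Cube}(g)|}\sum_{c\in\mathrm{Cube}(g)}e^{Z_{x,i}(\nu,c)/2}\ \ge0.$$

First fix $\omega$ and $g$, and condition on all streams that are not held out. No $c\in\mathrm{Cube}(g)$ selects a held-out stream, so all the functions $V^{\nu,c,x,q}$ with $c\in\mathrm{Cube}(g)$ are now fixed. For a held-out stream $(x,i)$, the variable $\Psi_{x,i}$ is thus a function of that stream alone. These variables are therefore conditionally independent, and (5) gives $\mathbb Ee^{\Psi_{x,i}}\le4NJ(m+1)$.

At most $N$ streams are held out. By Markov's inequality, the sum of their $\Psi_{x,i}$ exceeds $N\ln(4NJ(m+1))+u$ with probability at most $e^{-u}$. Take $u=NJ\ln N+N\ln3+\ell$ and a union bound. With probability at least $1-e^{-\ell}\ge1-\delta/4$,
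$$\sum_{(x,i)\text{ held out by }g}\Psi_{x,i}(\omega,g)=O(NJ\ell)\qquad\text{for all }\omega\text{ and }g.\tag{7}$$

Now fix streams satisfying (7), fix $\omega$, and let $g$ be a random restriction. For a stream $(x,i)$, choose $\nu\in\omega$ attaining $\beta_{x,i}(\omega)$, and let $F(c)$ indicate that $Z_{x,i}(\nu,c)\ge\beta_{x,i}(\omega)$. The mean of $F$ is at least $e^{-\ell}$. By Lemma 3, with probability at least $1/(4e)$ its mean on $\mathrm{Cube}(g)$ is at least $e^{-\ell}/2$. In that case
$$\Psi_{x,i}(\omega,g)\ge\beta_{x,i}(\omega)/2-\ell-\ln2.$$
Because $F$ does not depend on $c(x)$, its mean on $\mathrm{Cube}(g)$ is independent of $g(x)$. The stream is held out with probability $\rho/2=1/(4\ell)$. Averaging (7) over $g$, and using $\Psi_{x,i}\ge0$, we obtain
$$\frac1{16e\ell}\sum_{x,i}\Big(\frac{\beta_{x,i}(\omega)}2-\ell-\ln2\Big)\le O(NJ\ell).$$
Rearranging proves the lemma. □

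An individual triple may be badly overfitted. However, all triples share one budget for the whole run.

**LEMMA 5.** *With probability at least $1-\delta/2$, there are numbers $\Lambda(x)\ge0$, depending on the run, with $\sum_x\Lambda(x)\le C_1NJ\ell^2$ and the following property. For all $t$, all $x$ with $\nu_t(x)\ge1$, and all $\lambda\in(0,1]$,*
$$Q_t(x)-\mu_x(V_t)\le\frac\lambda2\,\sigma_x^2(V_t)+\frac{\Lambda(x)}{\lambda\,\nu_t(x)}.$$

PROOF. At each replanning, $\nu$ is determined before $c$ is drawn, and $c$ is independent of the past and of all streams. By (6), outside an event of probability $2N^2Je^{-\ell}\le\delta/4$, every plan used satisfies $Z_{x,i}(\nu,c)\le\beta_{x,i}(\nu)$ for all $(x,i)$. Assume this and the event of Lemma 4. Extend the sequence of sample-size vectors used in the run to a schedule $\omega$.

Fix $t$ and $x$, and let $(\nu,c)$ be the plan in force. Put $n=\nu(x)$ and $z_x=\ell+\beta_{x,0}(\omega)+\beta_{x,1}(\omega)$. Choose a grid point $q$ within $1/m$ of $Q_t(x)$. Let $Q'$ be the solution with $Q'(x)=q$ that defines $V'=V^{\nu,c,x,q}$. Lemma 1 gives
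$$\|Q_t-Q'\|_\infty\le\max\big(1/m,\ \gamma\|Q_t-Q'\|_\infty\big),$$
so $\|V_t-V'\|_\infty\le1/m$. The inequalities (4) hold for $V'$ with $z=z_x$, and $\alpha\le8z_x/n$. Therefore
$$Q_t(x)\le U_{x,c(x),n}(V')+\frac1m\le\mu_x(V')+6\sigma_x(V')\sqrt{\frac{z_x}n}+\frac{13z_x}n+\frac1m.$$
Replacing $V'$ by $V_t$ changes $\mu_x$ and $\sigma_x$ by at most $1/m\le1/n$. Hence
$$Q_t(x)-\mu_x(V_t)\le6\sigma_x(V_t)\sqrt{\frac{z_x}n}+\frac{21z_x}n\le\frac\lambda2\sigma_x^2(V_t)+\frac{39z_x}{\lambda n}.$$
Take $\Lambda(x)=39z_x$ and apply Lemma 4. □

The last lemma relates expected future losses to costs actually incurred.

**LEMMA 6.** *Let $G_t\in[0,1]$ be $\mathcal F_t$-measurable and $e_t\in[0,1]$ be $\mathcal F_{t+1}$-measurable. Suppose $G_t\le\mathbb E_t[\gamma G_{t+1}+2e_t]$ for all $t$. Then, with probability at least $1-e^{-\ell}$,*
$$\sum_tG_t\le5H\Big(\sum_te_t+\ell+1\Big).$$

PROOF. Since $5-\gamma G_{t+1}\ge4$,
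$$\mathbb E_t\big[(1-e_t/2)(5-\gamma G_{t+1})\big]\le5-\mathbb E_t[\gamma G_{t+1}+2e_t]\le5-G_t\le(5-\gamma G_t)\exp\Big(-\frac{G_t}{5H}\Big).$$
Thus
$$L_t=(5-\gamma G_t)\prod_{u<t}(1-e_u/2)\exp\Big(\frac{G_u}{5H}\Big)$$
is a non-negative supermartingale with $L_1\le5$. By Ville's inequality, $\sup_tL_t\le5\exp(\ell)$ with the stated probability. Use $1-e_u/2\ge\exp(-e_u)$, take logarithms and let $t\to\infty$. □

**THEOREM 1.** *There is an absolute constant $C$ with the following property. Run Half-MAX with $0<\delta<1$ and a power of two $m\ge2$, in any stochastic game and against any opponent. With probability at least $1-\delta$, simultaneously for all $0<\epsilon<V_{\max}$ such that*
$$m\ge\frac{CNJ\ell^2R_{\max}^2}{\epsilon^2(1-\gamma)^3},$$
*the number of $\epsilon$-mistakes is at most*
$$\frac{C\,NR_{\max}^2}{\epsilon^2(1-\gamma)^3}\,J^2\ell^2,\qquad\text{where }J=1+\log_2m,\quad\ell=\ln\frac{24N^2J}{\delta}.$$
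*In particular, for any $\epsilon$, the smallest admissible $m$ gives sample complexity $\tilde O\big(NR_{\max}^2/(\epsilon^2(1-\gamma)^3)\big)$.*

PROOF. In normalised units, let $\lambda$ be the power of two in $(\epsilon/10,\epsilon/5]$. For large enough $C$, the condition on $m$ implies
$$\frac{C_1NJ\ell^2}{\lambda m}\le\frac\lambda H\qquad\text{and}\qquad\frac2m\le\frac\lambda H.\tag{8}$$
At most $J$ values of $\lambda$ can arise. Fix one of them.

Let $I_t$ indicate that timestep $t$ ends with replanning. It is determined by $\mathcal F_t$ and $x_t$. Write $\mu_t=\mu_{x_t}(V_t)$ and $\sigma_t=\sigma_{x_t}(V_t)$. Define a cost in $[0,1]$ by
$$e_t=\begin{cases}1&\text{if }I_t=1,\\ \big(Q_t(x_t)-\mu_t-\tfrac\lambda2\sigma_t^2-\lambda/H\big)_+&\text{if }I_t=0.\end{cases}$$

We absorb the variance into the potential $\Phi(v)=v+\lambda v^2$. This is a form of the total-variance argument; compare [7, 8]. On $[0,1]$, $\Phi$ is convex, increasing, 2-Lipschitz and at most $1+\lambda$. Put $Y_t=\Phi(V_t(s_t))$. Whatever the opponent does, (3) gives $V_t(s_t)\le\mathbb E_tQ_t(x_t)+1/m$. By Jensen's inequality and (8),
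$$Y_t\le\mathbb E_t\Phi(Q_t(x_t))+\lambda/H.\tag{9}$$

If $I_t=1$, then $\Phi(Q_t(x_t))\le2e_t$. If $I_t=0$, put $y=r_t+\gamma V_t(s_{t+1})$. Then
$$\Phi(Q_t(x_t))\le\Phi(\mu_t)+\lambda\sigma_t^2+\frac{2\lambda}H+2e_t=\mathbb E[\Phi(y)\mid\mathcal F_t,x_t]+\frac{2\lambda}H+2e_t.$$
Since $r_t\le1-\gamma$, convexity gives $y^2\le1/H+\gamma V_t(s_{t+1})^2$. The plan is unchanged in this case, so $\Phi(y)\le r_t+\gamma Y_{t+1}+\lambda/H$. Combining the two cases with (9),
$$Y_t\le\mathbb E_t\big[(1-I_t)(r_t+\gamma Y_{t+1})+2e_t\big]+4\lambda/H.\tag{10}$$
The agent's true return $W_t\in[0,1]$ satisfies
$$W_t\ge\mathbb E_t\big[(1-I_t)(r_t+\gamma W_{t+1})\big].\tag{11}$$

Let $G_t=(Y_t-W_t-4\lambda)_+\in[0,1]$. Subtracting (11) from (10) gives
$$Y_t-W_t\le\gamma(\mathbb E_tG_{t+1}+4\lambda)+2\mathbb E_te_t+4\lambda(1-\gamma).$$
Hence $G_t\le\mathbb E_t[\gamma G_{t+1}+2e_t]$. No concentration event was used to derive this, so Lemma 6 applies. With probability at least $1-\delta/4-\delta/2-Je^{-\ell}\ge1-\delta$, its conclusion holds for every $\lambda$ under consideration, together with those of Lemmas 2 and 5. Assume that they do.

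It remains to sum the costs. There are at most $NJ$ timesteps with $I_t=1$ and at most $2N$ with $\nu_t(x_t)=0$. At any other timestep, Lemma 5 gives $e_t\le\Lambda(x_t)/(\lambda\nu_t(x_t))$. If in addition $\nu_t(x_t)=m$, then Lemma 5 and (8) give $e_t=0$. For each power of two $n<m$, a triple $x$ is played at most $2n$ times while $\nu(x)=n$. Therefore
$$\sum_te_t\le NJ+2N+\frac{2J}\lambda\sum_x\Lambda(x)=O\Big(\frac{NJ^2\ell^2}\lambda\Big).$$

At an $\epsilon$-mistake, Lemma 2 gives $Y_t\ge V_t(s_t)\ge V^*(s_t)>W_t+5\lambda$, so $G_t>\lambda$. By Lemma 6, the number of mistakes is at most
$$\frac1\lambda\sum_tG_t=O\Big(\frac{HNJ^2\ell^2}{\epsilon^2}\Big).$$
Restoring the units completes the proof. □

The proof uses only that $W_t$ is adapted, lies in $[0,1]$ and satisfies (11). In an MDP, the value $V^{\pi_t}(s_t)$ of the current stationary policy has these properties too. Theorem 1 therefore also holds under the alternative definition of a mistake used in [21].

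The theorem also gives Half-MAX a provable form of the insensitivity to $m$ that Rao and Whiteson observed experimentally for V-MAX. Their argument gives a bound linear in $m$, whereas ours grows only polylogarithmically when $m$ is set too high.

## 4. HARD INSTANCES

We test Theorem 1 against two families of games, allowing the learner to be randomised and to know $\epsilon$. The first recovers the known dependence on $|S||A|$. The second shows that the opponent's actions must also be paid for.

Both families share a skeleton adapted from Lattimore and Hutter [7]. Let $|S|\ge4$, $|A|\ge2$, $\gamma\ge1/2$ and $K=\lfloor|S|/2\rfloor-1$. There are states $+$ and $-$ and, for each $k\le K$, a waiting state $o_k$ and a decision state $u_k$. Any remaining state is unreachable. Play starts in $+$. The reward is $1-\gamma$ in $+$ and zero elsewhere. The transitions are as follows.

- From $o_k$, move to $u_k$ with probability $1-\gamma$, and otherwise stay.
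- From $u_k$, move to $-$ with probability $\frac12+\kappa\theta(k,a,b)$, and otherwise to $+$. Here $|\theta|\le1$.
- From $+$ or $-$, move to a uniformly random waiting state with probability $\epsilon(1-\gamma)$, and otherwise stay.

Under any play, the expected return is at least $1-\epsilon$ from $+$ and at most $\epsilon$ from $-$. At each $u_k$, the opponent cycles through $B$ in a fixed order.

Each family specifies numbers $\theta^\circ$ and $\zeta>0$ and a prior on $\theta$. At each $u_k$, some actions are designated *safe*, and they satisfy $\theta(k,a,b)\le\theta^\circ$ for all $b$. A visit to $u_k$ is *critical* if, for the opponent's move on that visit, safe actions have $\theta=\theta^\circ$ and all others have $\theta=\theta^\circ+\zeta$. We set $\kappa=2400\epsilon/\zeta$ and assume $\kappa\le1/16$.

**LEMMA 7.** *Fix $n_0$, and let $D$ count the critical visits among the first $n_0$ visits to each decision state. Suppose that $\mathbb ED^2=O((\mathbb ED)^2)$ under the prior. Suppose also that on each such visit, given that it is critical, the agent's action is unsafe with probability at least $1/4$. Then, for some $\theta$, the agent makes at least $H\,\mathbb ED/1200$ mistakes with probability $\Omega(1)$.*

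PROOF. Consider a critical visit at time $\tau$. It is preceded by a wait of $T$ timesteps in $o_k$, where $T$ is geometric with mean $H$ and independent of $\theta$. For $t$ in this wait, let
$$f_t=\mathbb E_t\big[\gamma^{\tau+1-t}\,\mathbf 1\{a_\tau\text{ is unsafe}\}\big],$$
computed in the true game. Comparing the agent with one that plays a safe action gives $V^*(o_k)-W_t\ge\kappa\zeta f_t-2\epsilon$. Hence $t$ is a mistake whenever $f_t\ge1/600$.

Now average over the prior, given that the visit is critical. Since $\Pr(T<H/8)\le1/8$,
$$\mathbb E\sum_tf_t=\gamma^2H\,\mathbb E\big[(1-\gamma^T)\mathbf 1\{a_\tau\text{ is unsafe}\}\big]\ge\frac H{32}(1-e^{-1/8})\ge\frac H{300}.$$
Timesteps with $f_t<1/600$ contribute at most $H/600$ to this expectation. As $f_t\le1$, the expected number with $f_t\ge1/600$ is at least $H/600$.

Let $D'$ count such timesteps over all $D$ visits, so that $\mathbb ED'\ge H\,\mathbb ED/600$. Since $D'$ is at most the total length of the corresponding waits, $\mathbb ED'^2\le2H^2\mathbb ED^2$. The Paley–Zygmund inequality gives the conclusion on average over $\theta$, and hence for some $\theta$. □

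### 4.1 Hidden Action

At each $u_k$, independently choose one safe action uniformly. Give it $\theta=-1$ and give the others $\theta=0$, regardless of $b$. Then $\theta^\circ=-1$, $\zeta=1$, and every visit is critical.

Fix $k$ and a visit number $j\le n_0=\lceil|A|/(24\kappa^2)\rceil$. Compare the game in which $a$ is safe at $u_k$ with the null game in which $\theta=0$ throughout $u_k$. The relative entropy of the null history up to decision $j$, with respect to the other history, is at most $3\kappa^2$ times the expected number of earlier plays of $a$ at $u_k$ in the null game. By Pinsker's and Jensen's inequalities, the total variation distance averaged over $a$ is at most
$$\sqrt{\frac{3\kappa^2(j-1)}{2|A|}}\le\frac14.$$
The agent therefore picks the safe action with probability at most $1/|A|+1/4\le3/4$. Lemma 7, with $D=Kn_0$, gives $\Omega(|S||A|H/\epsilon^2)$ mistakes.

### 4.2 Camouflage

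In this family, the opponent's damaging moves are hidden among harmless ones. We use moment matching, a standard device in statistical lower bounds [5].

Let $d=2+\lceil\log_2|B|\rceil$. Let $\mathcal P_{\rm even}$ and $\mathcal P_{\rm odd}$ be the laws of $\cos(\pi h/d)$ when $h$ is uniform on the even or the odd residues modulo $2d$. Their moments of order less than $d$ agree, because $\cos(\pi jh/d)$ averages to zero over either class for $0<j<d$. The first law has mass $1/d$ at 1. The second has mass $2/d$ at its largest value, $\theta^\circ=\cos(\pi/d)$. Put $\zeta=1-\theta^\circ\ge2/d^2$.

The agent has actions 0 and 1, and any further actions are copies of action 1. At each $u_k$, independently choose which of the two is safe by a fair coin. For every $b$, independently draw $\theta$ from $\mathcal P_{\rm odd}$ for the safe action and from $\mathcal P_{\rm even}$ for the other. Each pair $(k,b)$ then yields critical visits with probability $2/d^2$, independently of the other pairs and of which action is safe.

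Let $n=\lfloor1/(256\kappa^2)\rfloor$ and $n_0=n|B|$. The outcomes of the first $n_0$ visits to $u_k$ can be read from $2|B|$ lists, one for each $(a,b)$, of $n$ signs each. Given $\theta$, a list $\xi\in\{\pm1\}^n$ has density $\prod_j(1+2\kappa\theta\xi_j)$ with respect to the uniform law.

Suppose two priors on this $\theta$ have $j$th moments differing by $\Delta_j$. By Parseval's identity and the Cauchy–Schwarz inequality, the resulting laws of the list are at total variation distance at most
$$\frac12\Big(\sum_{j\ge1}\binom nj(2\kappa)^{2j}\Delta_j^2\Big)^{1/2}\le\frac12\Big(\sum_{j\ge1}64^{-j}\Delta_j^2\Big)^{1/2}.$$
For $\mathcal P_{\rm even}$ and $\mathcal P_{\rm odd}$, this is at most $2\cdot8^{-d}$. For point masses at 1 and $\theta^\circ\ge0$, it is at most $1/15$.

Condition on $(k,b)$ being critical. Given the safe action, the lists at $u_k$ are independent. Their joint laws under the two choices of safe action are thus at distance at most $2/15+4|B|8^{-d}\le1/2$. All other randomness is independent of that choice. Hence, on each critical visit among the first $n_0$, the agent's action is unsafe with probability at least $1/4$.

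Finally, $D/n$ is binomial with mean $2K|B|/d^2=\Omega(1)$, so $\mathbb ED^2=O((\mathbb ED)^2)$. Since $n=\Omega(1/(\epsilon^2d^4))$, Lemma 7 gives $\Omega(|S||B|H/(\epsilon^2d^6))$ mistakes. Taking the harder of the two families proves the following.

**THEOREM 2.** *There is an absolute constant $c_0>0$ with the following property. Let $|S|\ge4$, $|A|\ge2$, $|B|\ge1$, $\gamma\ge1/2$, $d=2+\lceil\log_2|B|\rceil$ and $0<\epsilon\le c_0V_{\max}/d^2$. For every algorithm, there are a game and a deterministic opponent for which, with probability at least $c_0$, the number of $\epsilon$-mistakes is at least*
$$c_0\,\frac{|S|R_{\max}^2}{\epsilon^2(1-\gamma)^3}\Big(|A|+\frac{|B|}{d^6}\Big).$$

This separates mistakes from regret, for which sublinear bounds independent of $|B|$ are available in episodic games [14].

## 5. FUTURE WORK AND CONCLUSIONS

Several questions remain. When both players have many simultaneous actions, our upper bound scales with $|A||B|$ and our lower bound with $|A|+|B|$, up to logarithms. We have not determined the correct dependence in that case. Our logarithmic factors are unlikely to be tight. The proof also relies on fresh coins, so it gives no new bound for unmodified V-MAX. Finally, we have not evaluated Half-MAX empirically.

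Theorems 1 and 2 determine the sample complexity of exploration, up to logarithmic factors, for games in which either player has a bounded number of actions. The same holds for turn-based games with equally many actions per player, since these include the MDPs of Section 4.1. Thus the guarantee of V-MAX can be improved to the optimal rate, and that rate remains attainable when an adaptive opponent shares control of the environment.
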